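# Stochastic Heavy Ball with Curvature based Step-size: Convergence and Thom's Gradient Conjecture down to the Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse stochastic gradient descent with heavy-ball momentum, a step-size of order $k^{-p}$, and a bounded adaptive multiplier such as a curvature ratio. The loss is any locally Lipschitz subanalytic function. For every $p\in(1/2,1]$, bounded iterates converge almost surely to a single point. For $p<1$ we also prove a stochastic form of Thom's gradient conjecture: either the error is at most the noise floor $k^{1/2-p+o(1)}$, or the iterates arrive along one fixed direction at an exact polynomial rate. The range of $p$ and the exponent of the floor are sharp. The main tool is an energy inequality whose error is essentially one step-size, however long the time window.

## 1 INTRODUCTION

Madhavan and Makwana [1] combine a step-size $k^{-p}$ with $p\in(1/2,1]$, a multiplier estimated from the curvature of the iterate path, and heavy-ball momentum. Their loss is quadratic, and they close by asking about non-linear, non-convex problems. Their step-size rests on the picture that noisy iterates trace a curve with a tangent.

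For a non-convex loss this picture raises two questions. Do the iterates converge to a point throughout this range of $p$? If so, do they arrive from a definite direction? For noiseless analytic gradient flow, the answers are Łojasiewicz's theorem and Thom's gradient conjecture, proved in [2]. We answer both questions under persistent noise.

**Illustrative example.** Take $f(x)=(\|x\|^2-1)^2$ in the plane. Heuristically, noise keeps the gradient at size $k^{-p/2}$, so the gradient steps have total length about $\sum k^{-3p/2}$. An argument that bounds this length needs $p>2/3$. For smaller $p$, one must show that the steps cancel, including near singular points of a general loss.

### 1.1 Additional Related Work

Tadić [3] and Dereich and Kassing [4] prove convergence of stochastic gradient iterates under Łojasiewicz inequalities. With non-vanishing noise, the widest range known to us is $p>2/3$, obtained in [4] with momentum included. For non-smooth tame losses, Davis et al. [5] show that limit points are critical. Lai and Song [6] prove convergence of the deterministic subgradient method with steps of order $1/k$. The idea of using Lipschitz stratifications for such sequences comes from their work.

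For analytic flows, Kurdyka, Mostowski and Parusiński [2] prove that secants converge, and Choi and Hung [7] identify the rate. We use the control function $f/\|x\|^l$ of [2], and our rate has the form found in [7]. Recent papers treat directions at infinity [8], non-oscillation of flows [9, 10], and directions of generic gradient descent [11]. These results are deterministic.

### 1.2 Contributions

We prove convergence on the whole range $p\in(1/2,1]$ and a dichotomy for the direction and rate (Theorem 1). Both follow from a long-window energy inequality (Theorem 2). We assume no convexity, smoothness or isolation of critical points.

#### 1.2.1 The Update Rule

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and subanalytic. Examples are real analytic functions and empirical squared losses of ReLU networks. Write $\partial f$ for the Clarke subdifferential. We study

$$w_{k+1}=w_k-\frac{\vartheta_k}{k^p}\,(g_k+\xi_{k+1})+\beta(w_k-w_{k-1}),\qquad g_k\in\partial f(w_k),\quad\beta\in[0,1).\tag{1}$$

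The variables $w_k,g_k,\vartheta_k,\xi_k$ are adapted to a filtration $(\mathcal F_k)$. The multiplier $\vartheta_k$ lies in a fixed compact subinterval of $(0,\infty)$. The noise satisfies $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0$, and $\|\xi_{k+1}\|$ is at most a fixed locally bounded function of $w_k$. The clock of the method is

$$t_k=\frac1{1-\beta}\sum_{i<k}\vartheta_i\,i^{-p}.$$

## 2 NOTATION AND PRELIMINARIES

Fix a closed ball $B$, and work on the event that all iterates lie at distance at least 1 inside $B$. Countably many such events cover the event of bounded iterates. Martingales are stopped when the condition first fails. On this event, $\|w_{k+1}-w_k\|\le Ck^{-p}$. Constants $C$ may change from line to line and never depend on $k$.

For an index interval $I=[i,j]$, put

$$d_I=w_j-w_i,\qquad \tau_I=t_j-t_i,\qquad f_I=f(w_j)-f(w_i).$$

Let $E_k=k^{-p}\log k$. An inequality involving $x$ and $g$ is asserted for $x\in B$ and every $g\in\partial f(x)$.

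*Definable* means globally subanalytic. The restriction of $f$ to a ball is definable. We use five known facts.

**Fact 1** [12]. For a definable function $H(r,\theta)$ there is a finite set $\Lambda\subset\mathbb Q$ with the following property. For each $\theta$, as $r\downarrow0$, either $H$ vanishes identically or $H\sim Ar^l$ with $A\ne0$ and $l\in\Lambda$.

Here is a consequence. Let $\Omega$ be a ball, a sphere, or a sphere times a compact interval. Let $Y_\varepsilon\subset\Omega$ be a definable family that decreases to the empty set as $\varepsilon\downarrow0$. Then, for some $\omega>0$ and all small $\varepsilon$,

$$\sup_{x\in\Omega}\operatorname{dist}(x,\Omega\setminus Y_\varepsilon)\le C\varepsilon^\omega.\tag{2}$$

Indeed, the left side is definable, and it tends to zero because the measure of $Y_\varepsilon$ does.

**Fact 2** [13]. The ball $B$ has a finite partition into definable $C^1$ manifolds $S$ such that $f|_S$ is $C^1$ and $g\cdot v=d(f|_S)_x(v)$ for $x\in S$, $v\in T_xS$.

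**Fact 3 (Lipschitz stratification).** Let finitely many subsets of $\mathbb R^m$ vary in a definable family. There is a definable family of closed filtrations $\emptyset\ne\Sigma_0\subset\dots\subset\Sigma_m=\mathbb R^m$ such that:

- each stratum $\Sigma_j\setminus\Sigma_{j-1}$ is empty or a $j$-dimensional $C^1$ manifold;
- each given set is a union of connected components of strata;
- if $\Sigma_{j-1}\subset W\subset\Sigma_j$, every $L$-Lipschitz vector field on $W$ that is tangent to the strata extends to a $CL$-Lipschitz tangent field on $\mathbb R^m$.

The constant is uniform in the family. These stratifications are due to Mostowski [14], and the formulation by vector fields to Parusiński [15]. Uniformity in families is proved in [16, 17].

**Fact 4** [18]. Each member of a definable family splits into boundedly many pieces in which any two points $q,q'$ are joined by a path of length at most $C\|q-q'\|$.

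**Fact 5 (Whitney extension)** [19]. Suppose that $R:Z\to\mathbb R^m$, with $Z\subset\mathbb R^m$, is $L$-Lipschitz and satisfies $|R(q)\cdot(q'-q)|\le L\|q'-q\|^2$. Then some function with $C_mL$-Lipschitz gradient vanishes on $Z$ and has gradient $R$ there.

## 3 MAIN RESULT AND ITS ANALYSIS

**Theorem 1.** Let $p\in(1/2,1]$. The following hold almost surely on the event that the iterates of (1) are bounded.

**(a)** The iterates converge to a point $w^*$ with $0\in\partial f(w^*)$.

**(b)** If $p<1$, exactly one of two alternatives occurs.

1. *Noise floor.* $\|w_k-w^*\|\le k^{1/2-p+o(1)}$ and $|f(w_k)-f(w^*)|\le k^{-p+o(1)}$.
2. *Limiting direction.* There are a rational $l>2p/(2p-1)$, a number $A>0$ and a unit vector $\theta^*$, all possibly random, such that
$$w_k-w^*=\big(l(l-2)A\,t_k\big)^{-1/(l-2)}(\theta^*+o(1)),\qquad f(w_k)-f(w^*)\sim A\|w_k-w^*\|^l.$$

The proof goes through the following estimate.

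**Theorem 2.** For every $\gamma\in(0,p)$ there is $\nu>0$ such that, almost surely on the event fixed in Section 2, for all large $k$ and all $k'>k$,

$$f(w_{k'})+(1-k^{-\nu})\frac{\|w_{k'}-w_k\|^2}{t_{k'}-t_k}\le f(w_k)+k^{-p+\gamma}.$$

Gradient flow satisfies this with no error terms. For a smooth loss, summing the usual descent lemma gives an error of order $k^{1-2p}$, which is much larger when $p<1$.

### 3.1 Testing the Iterates against Vector Fields

The first proposition replaces a Lipschitz field by a gradient with almost the same action on $f$ near a given level.

**Proposition 3.1.** Let $V$ be $L$-Lipschitz, $y\in B$, $\rho>0$ and $c\in\mathbb R$. There is a function $Q$ with $CL$-Lipschitz gradient such that $\|\nabla Q-V(y)\|\le CL\rho$ everywhere and

$$|(\nabla Q(x)-V(x))\cdot g|\le CL|f(x)-c|\qquad\text{for }\|x-y\|\le\rho.$$

The second supplies the fields. It is a quantitative form of generic Lipschitz triviality [14, 15].

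**Proposition 3.2.** Consider finitely many functions $G_i(c,x)=\epsilon_if(x)-q_i(c,x)$, with $\epsilon_i\in\{0,1\}$ and $c$ in a compact interval. Suppose the $q_i$ range over a definable family of $C^1$ functions with uniformly bounded derivatives. There are boundedly many *exceptional values*, depending definably on the member of the family, with the following property. If $c$ is at distance at least $D>0$ from them, some $C/D$-Lipschitz field $V$ satisfies

$$|V(x)\cdot(\epsilon_ig-\nabla_xq_i)-\partial_cq_i|\le C|G_i(c,x)|/D\qquad\text{for all }i.$$

We say that $V$ is *pinned at* $z(c)$ if the coordinates of $x-z(c)$ are included among the $G_i$. In that case $\|V(x)-z'(c)\|\le C\|x-z(c)\|/D$.

Both propositions are proved in Appendix A. To state the probabilistic input, let

$$R_k(\rho,\Delta)=\{x\in B:\|x-w_k\|\le\rho,\ |f(x)-f(w_k)|\le\Delta\}.$$

**Proposition 3.3.** Almost surely, the following holds for all large $k$, simultaneously for all choices of the data. Let $I=[k,k']$ have $\tau_I\le k^2$, and let its iterates lie in $R_k(\rho,\Delta)$, where $\rho\ge k^{-2}$ and $\Delta\ge E_k$. Let $V$ be $L$-Lipschitz, with $|V\cdot g-\kappa|\le\varepsilon$ on $R_k(2\rho,2\Delta)$ for some number $\kappa$. Then

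$$|V(w_k)\cdot d_I+\kappa\tau_I|\le C\Big(\varepsilon\tau_I+\|V(w_k)\|\sqrt{E_k\tau_I}+L(\rho^2+\Delta\tau_I)\Big).$$

The proof is in Appendix B. The field may depend on the entire sample path, including its limit, so the later arguments are pathwise. Appendix C deduces Theorem 2.

### 3.2 Analysis of Convergence

By Theorem 2, $f(w_k)$ converges. Subtract its limit from $f$. From now on, constants may depend on the sample path. Fix $\gamma\in(0,p-1/2)$ and put

$$e_k=k^{-p+\gamma},\qquad \hat f_k=f(w_k)+e_k.$$

Theorem 2, applied with $\gamma/2$, gives for $k'>k$

$$f(w_k)\ge-o(e_k),\qquad f(w_{k'})\le f(w_k)+o(e_k),\qquad\|w_{k'}-w_k\|^2\le C\hat f_k\,(t_{k'}-t_k).\tag{3}$$

Let $H_1(z),\dots,H_N(z)$ be the exceptional values for $G=f-c$, pinned at a fixed point $z\in B$.

**Proposition 3.4.** There is $\lambda_0>0$ such that the following holds for large $k$. Let $h=f(w_k)$, $0<\lambda\le\lambda_0$ and $\lambda h\ge k^{-p+\gamma/2}$. Suppose that $f(w_i)\ge(1-2\lambda)h$ on $I=[k,k']$ and that no $H_j(z)$ lies in $[h/2,2h]$. Then

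$$\max_{i\in I}\|w_i-w_k\|\le C\sqrt{\lambda h\tau_I},\qquad\sqrt{\lambda h\tau_I}\le C\lambda\|w_k-z\|.$$

*Proof.* Theorem 2 gives the first inequality, and also $|f(w_i)-h|\le2\lambda h$ on $I$. Proposition 3.2 at $c=h$ gives a $C/h$-Lipschitz field with

$$|V\cdot g-1|\le C|f-h|/h,\qquad\|V(w_k)\|\le C\|w_k-z\|/h.$$

If $\tau_I\le k^2$, Proposition 3.3 yields

$$\tau_I\le C\lambda\tau_I+C\|V(w_k)\|\sqrt{\lambda h\tau_I}.$$

For small $\lambda_0$ we absorb the first term and obtain the second inequality. It implies $\tau_I\le Ck$. Applying this to initial subintervals shows that $\tau_I>k^2$ is impossible. ∎

*Proof of Theorem 1(a).* Fix a small $\lambda$. A *stage* started at $k$ ends at the first $k'$ with $\hat f_{k'}\le(1-\lambda)\hat f_k$. Call it *high* if $e_k\le2\lambda f(w_k)$, and *low* otherwise.

In a high stage, put $h=f(w_k)$. Then $f(w_i)\ge(1-2\lambda)h$ throughout. Apply (2) to

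$$Y_\varepsilon=\{z:0<H_j(z)\le2\varepsilon\text{ for some }j\}.$$

It gives a point $z$, admissible in Proposition 3.4, with $\|z-w_k\|\le Ch^\omega$. So the iterates move by at most $Ch^\omega$ during the stage.

In a low stage, $\lambda\hat f_k\le(\frac12+\lambda)e_k$. By (3), the decrease of $e_k$ alone ends the stage by index $Ck$. The iterates therefore move by at most

$$C\sqrt{e_kk^{1-p}}=Ck^{1/2-p+\gamma/2}.\tag{4}$$

After decreasing $\omega$, both bounds are at most $C\hat f_k^\omega$. Since $\hat f$ decreases geometrically over consecutive stages, the iterates converge, with

$$\|w_k-w^*\|\le C\hat f_k^\omega.\tag{5}$$

The series $\sum\vartheta_ii^{-p}\xi_{i+1}$ converges almost surely. Summing (1) then shows that the partial sums of $\sum\vartheta_ii^{-p}g_i$ are bounded. Hence the weighted averages of the $g_i$ tend to zero. As $\partial f$ is upper semicontinuous with convex values, $0\in\partial f(w^*)$. ∎

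Theorem 1(b) is proved in Appendix D.

## 4 DISCUSSION ON STEP SIZE

**The curvature step.** For a sampled gradient map $G$, the multiplier of [1] is

$$\frac{\|G(w_k)\|}{\|G(w_k-G(w_k))-G(w_k)\|}.$$

Theorem 1 covers it when it is clipped to a fixed positive interval and computed before the sample for the update is drawn. Using one sample for both purposes can bias the update, and that case is not covered.

**The range of $p$ is sharp.** Take $n=1$, $\beta=0$, $\vartheta_k=1$, independent random signs $\xi_k$, and $f=\frac12\operatorname{dist}(\cdot,[-1,1])^2$. The iterates are bounded. For $p\le1/2$, the partial sums of $\sum k^{-p}\xi_{k+1}$ are almost surely unbounded above and below. Near any candidate limit, $f'$ is either non-negative throughout or non-positive throughout. The drift cannot cancel both kinds of excursion, so the iterates do not converge.

**The floor is sharp.** With the same noise, take $f=0$ and $p>1/2$. Then $w_k-w^*$ has standard deviation of order $k^{1/2-p}$. By the central limit theorem and the zero-one law, it almost surely reaches this order infinitely often with each sign.

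## 5 CONCLUSIONS AND DISCUSSION

On subanalytic losses, bounded stochastic heavy-ball iterates converge for all $p\in(1/2,1]$. For $p<1$, they have a tangent direction at the limit unless the error is at the noise floor. The analysis is asymptotic and assumes bounded iterates and bounded noise. It leaves open the dichotomy at $p=1$ and the logarithmic factors in the floor.

# Appendices

## A CONSTRUCTION OF THE TEST FIELDS

### A.1 Proof of Proposition 3.1

Apply Fact 3 in $\mathbb R^{n+1}$ to the hyperplane $\mathbb R^n\times\{0\}$ and the graphs of $f-c$ over the manifolds of Fact 2. The parameter of the family is $c$.

Let $P_q$ be the orthogonal projection onto the tangent space of the stratum at $q$. For $q,q'\in\Sigma_j\setminus\Sigma_{j-1}$ with $j\ge1$,

$$\|P_q-P_{q'}\|\le C\|q-q'\|/\operatorname{dist}(q,\Sigma_{j-1}).\tag{A.1}$$

To see this, extend the field that vanishes on $\Sigma_{j-1}$ and equals a given unit tangent vector at $q$. This bounds $\|P_{q'}^\perp P_q\|$, which equals the left side because the ranks agree.

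Let $\chi(x)$ be a $1/\rho$-Lipschitz cut-off, equal to 1 for $\|x-y\|\le\rho$ and to 0 for $\|x-y\|\ge2\rho$. Put

$$U(x,s)=\big(\chi(x)(V(x)-V(y)),\,0\big),\qquad Z_0=\{(x,s):\|x-y\|\ge2\rho\}.$$

We construct $\Psi$, vanishing with its gradient on $Z_0$, such that $X=\nabla\Psi-U$ is $CL$-Lipschitz and tangent to all strata.

Split the strata into pieces by Fact 4. Starting from $\Psi=0$, treat the pieces in order of increasing stratum dimension $j$. Suppose $X$ is tangent on the union $W$ of the pieces already treated. On the next piece $\Gamma$, put $R(q)=P_q^\perp X(q)$. We claim that

$$\|R(q)\|\le CL\operatorname{dist}(q,W\cup Z_0).\tag{A.2}$$

The field $X$ vanishes on $Z_0$, and also on $W$ if $j=0$. If $j\ge1$, extend $X|_W$ to a $CL$-Lipschitz tangent field $X'$. Then $R=P^\perp(X-X')$, and $X-X'$ vanishes on $W$. This proves (A.2).

For $j=0$ the piece is a point. For $j\ge1$, the last formula and (A.1) show that $R$ is $CL$-Lipschitz on $\Gamma$. Join $q,q'\in\Gamma$ by a path from Fact 4 and integrate $R(q)$ along it. Since $R(q)$ is normal at $q$, (A.1) and (A.2) give

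$$|R(q)\cdot(q'-q)|\le CL\|q'-q\|^2.$$

Together with (A.2), this shows that $R$, extended by zero to $W\cup Z_0$, satisfies Fact 5. Subtract the resulting function from $\Psi$. The field $X$ becomes tangent on $\Gamma$ and is unchanged on $W\cup Z_0$. There are boundedly many pieces, so the constants remain uniform.

Set $Q(x)=V(y)\cdot x+\Psi(x,0)$. Since $\nabla\Psi=0$ on $Z_0$, we have $\|\nabla Q-V(y)\|\le CL\rho$. Write $X=(X_1,X_2)\in\mathbb R^n\times\mathbb R$. Tangency gives $X_2=0$ at $(x,0)$ and $X_1\cdot g=X_2$ at $(x,f(x)-c)$. As $g$ is bounded,

$$|X_1(x,0)\cdot g|\le CL|f(x)-c|.$$

For $\|x-y\|\le\rho$, we have $X_1(x,0)=\nabla Q(x)-V(x)$. ∎

### A.2 Proof of Proposition 3.2

Introduce a further parameter $M$ and coordinates $(x,y,s)\in\mathbb R^{n+2}$, with $s=Mc$. Apply Fact 3 to the hyperplane $\{y=0\}$, the line $\{x=0,\ y=0\}$, and the graphs $y=G_i(s/M,x)$ over the manifolds of Fact 2.

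The set $\Sigma_0$ has boundedly many points. The exceptional values are the endpoints of the parameter interval and the finite limits, as $M\to\infty$, of $s/M$ at these points. They depend definably on the member of the family.

Let $c$ be at distance at least $D$ from them, and let $M$ be large. The field that vanishes on $\Sigma_0$ and equals $(0,0,M)$ at $(0,0,Mc)$ is tangent and $2/D$-Lipschitz. Extend it to a $C/D$-Lipschitz tangent field $(V,Y,W)$. At $(x,0,Mc)$ we have $Y=0$. At $(x,G_i(c,x),Mc)$ we have

$$Y=V\cdot(\epsilon_ig-\nabla_xq_i)-(W/M)\,\partial_cq_i,\qquad W/M=1+O(1/(MD)).$$

Comparing the two points gives the required inequality for $V(\cdot,0,Mc)$, up to $O(1/(MD))$. These fields vanish at $x=0$. The Arzelà–Ascoli theorem lets us pass to a limit as $M\to\infty$. ∎

## B CONTROL OF NOISE AND MOMENTUM

We prove Proposition 3.3, first for one deterministic field and then for all fields.

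**One field.** Suppose $|V\cdot g-\kappa|\le\varepsilon$ on a deterministic region $\{\|x-y\|\le\rho,\ |f(x)-c|\le\Delta\}$. Take $Q$ from Proposition 3.1 and put $v=V(y)$. The standard auxiliary sequence $z_i=w_i+\frac\beta{1-\beta}(w_i-w_{i-1})$ satisfies

$$z_{i+1}-z_i=-(t_{i+1}-t_i)(g_i+\xi_{i+1}),\qquad\|z_i-w_i\|\le Ci^{-p}.$$

Taylor's formula gives

$$Q(z_{k'})-Q(z_k)=-\sum_{i=k}^{k'-1}(t_{i+1}-t_i)\,\nabla Q(w_i)\cdot(g_i+\xi_{i+1})+O(Lk^{-p}\tau_I).$$

If the iterates remain in the region, the left side is $v\cdot d_I+O(L\rho^2+(\|v\|+L\rho)k^{-p})$. Also, $\nabla Q(w_i)\cdot g_i=\kappa+O(\varepsilon+L\Delta)$.

Apply the maximal Azuma inequality on each of the $O(\log k)$ ranges over which $\sum_{i=k}^{k'-1}i^{-p}$ doubles. For any prescribed $K$, outside an event of probability $O(k^{-K})$, the noise sum is at most

$$C_K(\|v\|+L\rho)\sqrt{E_k\tau_I}$$

whenever $\tau_I\le k^2$. The claimed estimate follows, because $k^{-p}\le C\sqrt{E_k\tau_I}$ and $E_k\le\Delta$.

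**All fields.** We may assume $\rho,\Delta\le C$. By homogeneity we may assume $\|V(w_k)\|+L=1$, the zero field being trivial. The estimate is also trivial for $\varepsilon>1$, since $\|d_I\|\le C\tau_I$. So we may assume that $\varepsilon$ and $\kappa$ are bounded.

Consider tuples $(y,c,\rho,\Delta,v,\kappa,L,\varepsilon)$ on a grid of mesh $k^{-10}$ in this bounded range. Call a tuple feasible if some $L$-Lipschitz field has $\|V(y)-v\|\le Ck^{-10}$ and $|V\cdot g-\kappa|\le\varepsilon$ on its region. Choose one such field for each feasible tuple. There are polynomially many choices, all deterministic. By Borel–Cantelli, the one-field estimate holds for all of them once $k$ is large.

Given the actual data, round them to a tuple whose region lies between $R_k(\rho,\Delta)$ and $R_k(2\rho,2\Delta)$, increasing $L$ and $\varepsilon$ by $O(k^{-10})$. The actual field shows that this tuple is feasible. Rounding costs $O(k^{-8})$, while the right side of the claimed estimate is at least $k^{-2}/C$. ∎

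## C THE ENERGY INEQUALITY

We use a dimension-reduction argument in the spirit of Federer's. Each passage to a smaller scale adds a direction in which the velocity of the iterates is known.

Fix a large $k$ and consider indices in $[k,2k]$. For $b\in\mathbb R^n$, define

$$\mathcal E_b(I)=f_I+2b\cdot d_I-\|b\|^2\tau_I.$$

This is additive over consecutive intervals, and its maximum over $b$ is $f_I+\|d_I\|^2/\tau_I$. Let $\sigma_0$ bound both $2\|g\|$ and all speeds $\|d_I\|/\tau_I$.

### C.1 Frames

A *frame* of dimension $j$ and accuracy $\varepsilon$ at index $i$ consists of:

- a $j$-dimensional subspace $T$ and a vector $a\in T$;
- a speed $\sigma>0$ with $\|a\|\le\sigma\le(j+1)\sigma_0$, and an energy $\Delta\ge E_k/\varepsilon^2$;
- vector fields $V_v$ depending linearly on $v\in T$.

The *units of the frame* measure position from $w_i$ in multiples of $\Delta/\sigma$, loss from $f(w_i)$ in multiples of $\Delta$, and time from $t_i$ in multiples of $\Delta/\sigma^2$. In these units we require, for unit $v\in T$, that $V_v$ is $\varepsilon$-Lipschitz and

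$$\|V_v(0)-v\|\le\varepsilon,\qquad|V_v\cdot g-a\cdot v|\le\varepsilon\quad\text{on }\{\|x\|\le4,\ |f|\le4\}.$$

The frame's *window* runs from $i$ until $\max(\|w\|,|f|,t)\ge1$. It is *complete* if it has not been cut off earlier, for example at $2k$. One iteration changes these three quantities by $O(\varepsilon^2)$. Proposition 3.3 gives, in frame units and for every $I$ in the window,

$$\|P_T(d_I+a\tau_I)\|\le C\varepsilon,\tag{C.1}$$

where $P_T$ is the projection onto $T$. For intervals not starting at $i$, take differences.

**Proposition C.1.** For each $j\le n$ there is $m_j$ such that, for all small $\delta$, every frame of dimension $j$ and accuracy $\delta^{m_j}$ satisfies

$$\mathcal E_b(I)\le\delta\Delta\qquad\text{for all }I\text{ in its window and all }\|b\|\le\sigma/\delta.$$

*Proof.* We use downward induction on $j$ and work in frame units. Choose

$$\delta\gg\mu\gg\delta_1\gg\zeta\gg\delta_2\gg s\gg\varepsilon,$$

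each a sufficiently high fixed power of its predecessor. The powers depend only on $m_{j+1}$ and are absolute when $j=n$. The choice $\varepsilon=\delta^{m_j}$ defines $m_j$.

Put $F=f-a\cdot x$ and $u_I=d_I+a\tau_I$. Direct expansion gives

$$\mathcal E_{b-a}(I)=F_I+2b\cdot u_I-\|b\|^2\tau_I-a\cdot u_I.\tag{C.2}$$

The last term is $O(\varepsilon)$ by (C.1).

**Step 1: frames of dimension $j+1$.** Let $x'$ be an iterate in the window. The estimates in this step hold on $\{\|x-x'\|\le4s,\ |f(x)-f(x')|\le4s\}$.

Given a field $V$, write $V'=V-V_v$, where $v\in T$ is chosen so that $V'(x')\perp T$. This is possible because $v\mapsto P_TV_v(x')$ is within $C\varepsilon$ of the identity. Moreover, $v=P_TV(x')+O(\varepsilon\|V(x')\|)$.

*Type A.* Call the exceptional values for $G=F-c$, pinned at $0$, the *exceptional levels*. Suppose $F(x')$ is at distance at least $\zeta$ from them. Proposition 3.2, whose conclusion is invariant under our change of units, gives a field with

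$$\operatorname{Lip}V\le C/\zeta,\qquad\|V\|\le C/\zeta,\qquad V\cdot(g-a)=1+O(s/\zeta).$$

Hence $V'\cdot g=1+O(s/\zeta)$, and in particular $V'(x')\ne0$. Put $\kappa=1/\|V'(x')\|$ and $e=\kappa V'(x')$. Then $\zeta/C\le\kappa\le2\|g\|$.

Adjoining $\kappa V'$ as the field for $e$ gives a frame at $x'$ with subspace $T+\mathbb Re$, vector $a+\kappa e$, speed $\sigma'=1+\kappa$ and energy $s$. Its accuracy is $Cs/\zeta$, so the induction hypothesis applies with $\delta_2$.

*Type B.* Suppose $|F(x')-c_0|\le C\zeta$ for an exceptional level $c_0$, and let $e_1\perp T$ be a unit vector. Apply Proposition 3.2 to the two functions $F-c_0$ and $e_1\cdot x-c$, pinned at $0$. If $e_1\cdot x'$ is at distance at least $\mu$ from the resulting exceptional values, we obtain

$$\operatorname{Lip}V\le C/\mu,\qquad\|V\|\le C/\mu,\qquad e_1\cdot V(x')=1,\qquad|V\cdot(g-a)|\le C\zeta/\mu.$$

Thus $\|V'(x')\|\ge1/2$ and $|V'\cdot g|\le C\zeta/\mu$. Adjoining $V'/\|V'(x')\|$ gives a frame with vector $a$, speed $\sigma'=1$, energy $s$ and accuracy $C\zeta/\mu$. The induction hypothesis applies with $\delta_1$.

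When $j=n$, neither situation can occur, since each produces a non-zero vector orthogonal to $T$. The steps below therefore also prove the base case.

**Step 2: progress in the smaller windows.** Cut each smaller window off at the end of the original one. Let $\delta'=\delta_2$ for type A and $\delta'=\delta_1$ for type B. By induction and (C.2), each subinterval $I$ of a smaller window satisfies

$$F_I+2b\cdot u_I-\|b\|^2\tau_I\le2\delta's\qquad(\|b\|\le2\sigma'/\delta).\tag{C.3}$$

A complete smaller window $J$ satisfies

$$\sigma'^2\tau_J\ge s/16\qquad\text{or}\qquad F_J\le-s/16.\tag{C.4}$$

Indeed, suppose the first inequality fails. If $\|u_J\|\ge s/(4\sigma')$, use (C.3) with $b=\sigma'u_J/\|u_J\|$. Otherwise $\|d_J\|<s/(2\sigma')$, so completeness forces $|f_J|\ge s$ and hence $|F_J|\ge s/2$. The sign is negative by (C.3) with $b=0$.

For type A, (C.1) in the smaller frame gives $|e\cdot u_J+\kappa\tau_J|\le\delta_2s/\sigma'$. Taking $b=-\kappa e$ in (C.3) gives $F_J\le-\kappa^2\tau_J+4\delta_2s$. Since $\kappa/\sigma'\ge\zeta/C$, complete windows satisfy

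$$F_J\le-\zeta^2s/C\quad\text{(type A)},\qquad\tau_J-F_J\ge s/32\quad\text{(type B)}.\tag{C.5}$$

**Step 3: $F$ never rises by more than $C\zeta$.** There are boundedly many exceptional levels. A larger rise would therefore cross an interval $[c,c+\zeta]$ at distance at least $\zeta$ from all of them.

Take the last index with $F\le c+s$ before the crossing is finished. There $F\ge c$, so a type A window starts there. By (C.3), $F\le c+2s$ throughout that window, so it is completed before the crossing is finished. By (C.5), it ends with $F<c+s$. This contradicts the choice of index.

**Step 4: plateaus.** Call $I$ a *plateau* if $|F-c_0|\le C\zeta$ throughout it, for one exceptional level $c_0$. We show that $\|u_I\|\le C\mu$ on a plateau. The component in $T$ is controlled by (C.1).

Suppose $e_1\cdot w$ changes by more than a large multiple of $\mu$, for a unit vector $e_1\perp T$. Then on some subinterval $I'$ it changes by at least $\mu$ while staying at distance at least $\mu$ from its exceptional values. Tile $I'$ by type B windows. By (C.5), there are at most $C/s$ of them. Sum (C.3) with $b=\pm\mu e_1/2$, choosing the sign of the change. Since $\tau_{I'}\le2$,

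$$-C\zeta+\mu^2/2\le C\delta_1,$$

a contradiction. By (C.2), a plateau therefore has $\mathcal E_b(I)\le C\mu/\delta$ for $\|b\|\le1/\delta$.

**Step 5: tiling.** Traverse an arbitrary $I$ from left to right. If $F$ is at distance at least $\zeta$ from the exceptional levels, take a type A window. Otherwise $|F-c_0|<\zeta$ for some $c_0$. In that case, advance to one index past the last index of $I$ with this property. Cut the final piece off at the end of $I$.

Pieces of the second kind are plateaus by Step 3, and each $c_0$ is used at most once. Since $F$ is bounded on the window, (C.5) allows at most $C/(\zeta^2s)$ pieces of the first kind. Hence

$$\mathcal E_b(I)\le C\delta_2/\zeta^2+C\mu/\delta\le\delta.\qquad∎$$

### C.2 Proof of Theorem 2

Take $\delta=k^{-\gamma/(4m_0)}$ and $\Delta=E_kk^{\gamma/2}$. With this energy, every index carries a frame of dimension 0 and accuracy $\delta^{m_0}$, for any speed $\sigma\in(0,\sigma_0]$.

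For $I\subset[k,2k]$, put $b=d_I/\tau_I$ and $\sigma=\|b\|$. If $b=0$, let $\sigma\downarrow0$ in what follows. Tile $I$ by windows of such frames. The argument for (C.4), with $a=0$, gives $\sigma^2\tau_J-f_J\ge\Delta/32$ on each complete window. This bounds the number of windows, and summing Proposition C.1 gives

$$f_I+\frac{\|d_I\|^2}{\tau_I}\le C\delta\Big(\Delta+\frac{\|d_I\|^2}{\tau_I}-f_I\Big).$$

Therefore $f_I+(1-C\delta)\|d_I\|^2/\tau_I\le\Delta$.

For general $k'$, cut the interval at $2k,4k,\dots$. The quantity $\|d\|^2/\tau$ is subadditive, and the errors sum to at most $k^{-p+\gamma}$. ∎

## D THE LIMITING DIRECTION

We prove Theorem 1(b). Translate so that $w^*=0$, and write $r_k=\|w_k\|$. We keep the notation of Section 3.2. As $f(w_k)\to0$, the point $z=0$ is eventually admissible in Proposition 3.4.

### D.1 A Sequence above the Floor Stays above It

We first show that

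$$\hat f_k\le C\Big(e_k+k^{p-1}\max_{k/2\le i\le k}r_i^2\Big).\tag{D.1}$$

We may assume that $f(w_k)$ exceeds a large multiple of $e_k$. Then consecutive stages covering $[k/2,k]$ are all high. By Proposition 3.4 with $z=0$, one that starts at level $h$ lasts a time at most $C\max r_i^2/h$. The levels decrease geometrically and are at least $f(w_k)/C$. The total time is at least $k^{1-p}/C$, which proves (D.1).

If $r_kk^{p-1/2-\gamma}$ is bounded for every $\gamma>0$, then (3) and (D.1) give the first alternative. Otherwise, it is unbounded for all sufficiently small $\gamma$. Let $\Lambda$ be the set of exponents given by Fact 1 for the functions $H_j(r\theta)$, $\|\theta\|=1$. Choose such a $\gamma$ with

$$l_0:=2+\frac{1-p}{p-1/2-\gamma}\notin\Lambda.$$

Define

$$\Gamma(r,h)=\max_{l\in\Lambda}\min(h/r^l,\ r^l/h),$$

with value 0 if $\Lambda$ is empty. Consider the directions $\theta$ for which some $H_j(r\theta)$ lies in $[h/2,2h]$, for some $r,h>0$ with $r+\Gamma(r,h)\le\varepsilon$. By Fact 1, these sets decrease to the empty set. So (2) and Proposition 3.4 give:

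> (∗) A high stage moves the iterates by at most $C\lambda r$. It moves them by $o(r)$ if $r+\Gamma(r,\hat f)\to0$ at its start.

By (4), a low stage also moves them by $o(r)$, provided that

$$r_k\ge k^{1/2-p+\gamma}/C.\tag{D.2}$$

Take $\lambda$ small. As long as (D.2) holds, each ratio $\hat f/r^l$ with $l\in\Lambda\cup\{l_0\}$ varies by a factor of at most 2 during a stage. It decreases over any stage whose displacement is $o(r)$.

At record indices of $r_kk^{p-1/2-\gamma}$, we have $r_i\le Cr_k$ on $[k/2,k]$. By (D.1), $\hat f_k/r_k^{l_0}\to0$ along these indices. Start the stages at a late record index $k_0$. We claim that (D.2) and $\hat f\le r^{l_0}$ hold from then on.

The two assertions are proved by simultaneous induction. While (D.2) holds, a single step changes $r$ by $o(r)$. While $\hat f\le r^{l_0}$, (3) shows that halving $r$ takes time at least $r^{2-l_0}/C$. Hence

$$r_k\ge\min\big(r_{k_0}/4,\ t_k^{-1/(l_0-2)}/C\big),\tag{D.3}$$

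which maintains (D.2). Since $l_0\notin\Lambda$, a stage starting with $\hat f/r^{l_0}\in[1/8,1/2]$ has $\Gamma=o(1)$, so it decreases this ratio. The ratio thus stays at most $1/2$ at the starts of stages, and at most 1 throughout. This proves the claim.

### D.2 Selection of the Exponent

Fix $l\in\Lambda$ and a large constant $K$. When $\hat f/r^l$ lies in $[K,4K]$ or in $[1/(4K),1/K]$, we eventually have $\Gamma\le1/K$. By (∗), these bands eventually cannot be crossed upwards. So the ratio tends to zero, tends to infinity, or stays between positive constants.

The last case occurs for some $l$. Otherwise $\Gamma\to0$, and $\log r$ changes by $o(1)$ per stage. This contradicts the geometric decay in (5).

Thus $\hat f\asymp r^l$, necessarily with $l>l_0>2p/(2p-1)$. The argument for (D.3) gives $r_k\ge t_k^{-1/(l-2)}/C$. Consequently $\hat f_k\ge k^{-p+2\gamma}/C$, and

$$f(w_k)\asymp r_k^l,\qquad f(w_k)\ge k^{-p+2\gamma}/C.\tag{D.4}$$

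### D.3 Convergence of the Direction

We now use finer stages. At the start $k$ of a stage, put

$$h=f(w_k),\qquad r=r_k,\qquad\theta=w_k/r,\qquad\Phi=h/r^l,\qquad\lambda=h^{\chi},$$

where $\chi>0$ is a small constant. End the stage when first $f\le(1-\lambda)h$. Let $\tau$ be its duration and $d=d_r\theta+d_\perp$ its displacement, with $d_\perp\perp\theta$. Put $\rho=\sqrt{\lambda h\tau}$.

By (D.4), we can choose $\chi$ so that $k^{-p+\gamma/2}\le\lambda^3h$ and $k^{-\nu}\le\lambda$. Here $\nu$ comes from Theorem 2 with $\gamma/2$. We also require $\lambda\ge r^\omega$, where $\omega\in(0,1/2]$ is a common exponent for the uses of Fact 1 and (2) below. It does not depend on $\chi$.

The loss falls by $(\lambda+O(\lambda^2))h$ during the stage. Theorem 2 and Proposition 3.4 give

$$\|d\|^2\le(1+C\lambda)\rho^2,\qquad\rho\le C\lambda r,\tag{D.5}$$

and the stage stays within $C\rho$ of $w_k$.

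**Radial motion.** Apply Proposition 3.2 to $G=f-\Phi'c^l$, $c\in[0,1]$, pinned at $c\theta'$. The parameters are a unit vector $\theta'$ and a bounded number $\Phi'$. By (2), they can be chosen within $Cr^\omega$ of $(\theta,\Phi)$ so that no exceptional value lies in $(0,2r]$.

Multiply the field at $c=r$ by $r$. The resulting field $W$ is $C$-Lipschitz, with $\|W(w_k)-w_k\|\le C\lambda r$. On the region needed in Proposition 3.3, it satisfies $|W\cdot g-lh|\le C\lambda h$. That proposition yields

$$|d_r+u|\le C\lambda\rho,\qquad u:=lh\tau/r.\tag{D.6}$$

Using $l/r=\lambda u/\rho^2$, the change in $\log\Phi$ over the stage is

$$-\lambda-l\,d_r/r+O(\lambda^2)=-\lambda q+O(\lambda^2),\qquad q:=1-d_r^2/\rho^2.$$

By (D.5), $q\ge\|d_\perp\|^2/\rho^2-C\lambda$.

Index the stages by $m$. Then $\lambda_m-\lambda_{m+1}\sim\chi\lambda_m^2$. For a large constant $K$, the sequence $\phi_m=\log\Phi_m+K\lambda_m$ therefore satisfies

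$$\phi_m-\phi_{m+1}\ge\lambda_m\Big(\max\big(q,\ \|d_\perp\|^2/\rho^2\big)+\lambda_m\Big).\tag{D.7}$$

By (D.4), $\Phi_m$ converges to some $A>0$. Subtract $\log A$ from $\phi_m$, so that $\phi_m\downarrow0$. Also,

$$\|\theta_{m+1}-\theta_m\|\le C\|d_\perp\|/r\le C\sqrt{\lambda_m(\phi_m-\phi_{m+1})}.\tag{D.8}$$

**Angular motion.** We claim that

$$\phi_m-\phi_{m+1}\ge\lambda_m\phi_m^{2-2\omega}/C.\tag{D.9}$$

Put $D=|\Phi-A|$. If $D$ is at most a fixed multiple of $\lambda$, then $\phi_m\le C\lambda$, and (D.7) suffices. So assume that $D$ exceeds a large multiple of $\lambda$. Then $\phi_m\le CD$.

Let $c_j(z)$ be the exceptional values for $G=f-c\|x\|^l$, $c\in[0,2A]$, pinned at $z$. Consider the directions $\theta'$ for which

$$|c_j(r'\theta')-A|\in[D'/2,2D']$$

for some $j$ and some $r',D'$ with $(r')^\omega\le D'\le\varepsilon$. Take $\omega$ below all positive exponents given by Fact 1 for these functions. The sets then decrease to the empty set. By (2), after decreasing $\omega$, there is $z$ with $\|z-w_k\|\le CrD^\omega$ such that $\Phi$ is at distance at least $D/2$ from every $c_j(z)$.

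The field at $c=\Phi$ is $C/D$-Lipschitz and has $\|V(w_k)\|\le CrD^{\omega-1}$. On the region needed in Proposition 3.3,

$$V\cdot g=r^l+(lh/r)\,V(w_k)\cdot\theta+O(\lambda h/D).$$

That proposition gives

$$|V(w_k)\cdot(d+u\theta)+r^l\tau|\le C\lambda r\rho/D.$$

Since $r^l\tau\asymp ru$, (D.6) implies

$$u\le CD^{\omega-1}\|d_\perp\|+C\lambda\rho/D.$$

If $|d_r|\le\rho/2$, then $q\ge3/4$. Otherwise (D.6) gives $u\ge\rho/4$, and so $\|d_\perp\|\ge D^{1-\omega}\rho/C$. In either case (D.7) proves (D.9).

Combining (D.8) and (D.9),

$$\|\theta_{m+1}-\theta_m\|\le C\,\frac{\phi_m-\phi_{m+1}}{\phi_m^{1-\omega}}\le C(\phi_m^\omega-\phi_{m+1}^\omega).$$

The right side is summable, so $\theta_m\to\theta^*$. Within a stage, the direction and $f/r^l$ vary by $O(\lambda_m)$. Thus $w_k/r_k\to\theta^*$ and $f(w_k)\sim Ar_k^l$ along the full sequence.

### D.4 The Rate

By (D.5) and (D.6), a stage changes $r$ by $-lh\tau/r+O(\lambda^2r)$. It therefore changes $r^{2-l}$ by

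$$l(l-2)\Phi\,\tau+O(\lambda^2r^{2-l}).$$

We have $\sum\lambda_m^2<\infty$, and $r^{2-l}\asymp h^{-(l-2)/l}$ is comparable to a sequence increasing to infinity. The accumulated error is thus $o(r^{2-l})$. Summing gives

$$r_k^{2-l}\sim l(l-2)A\,t_k,$$

which is the second alternative. It excludes the first because $(1-p)/(l-2)<p-1/2$. ∎
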